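# The Cost of Normal Form in Lifted Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference needs no constraint solver if all parfactors are in normal form, but reaching normal form by splitting can create superexponentially many parfactors. We ask whether this cost is due to splitting or to normal form itself. We let the pieces of a parfactor overlap and carry arbitrary real exponents, and we study the smallest possible number of pieces. For $k$ parameters and a constraint graph of average degree $d$, inclusion–exclusion uses at most $(1+d)^k$ pieces. Our main result is a matching lower bound: for random constraint graphs with $d\to\infty$ and $d=k^{o(1)}$, the minimum is $d^{(1+o(1))k}$. For almost all constraint graphs, and for an explicit family, it is $2^{\Theta(k\log k)}$. For every constraint graph, we determine its logarithm to within a factor $O(\log k)$.

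## 1 INTRODUCTION

Lifted variable elimination (Poole, 2003; de Salvo Braz et al., 2007) operates on *parfactors*, each of which stands for one factor per solution of a set of inequality constraints. Its operations require the number of these solutions. Milch et al. (2008) make the counting trivial by keeping every parfactor in *normal form*. Kisyński and Poole (2009) found that this can be expensive: splitting turns one parfactor with a star-shaped constraint graph into a Bell number of normal form parfactors. Later systems adopted richer constraint languages (Taghipour et al., 2013; Mittal et al., 2015).

The example of Kisyński and Poole measures one particular conversion procedure. Splitting produces disjoint pieces, but a piece could also cover too many factors, provided that other pieces divide out the surplus. Lifted inference already raises factors to powers, so for positive factors this needs no new data structure. How many normal form pieces does a parfactor need when such cancellation is allowed? To our knowledge, this question has not been studied.

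One way to cancel is classical. Whitney (1932) and Rota (1964) expand inequalities into a signed sum of equalities. Roth (2017), following Curticapean et al. (2017), uses this expansion to classify the complexity of counting homomorphisms under inequality constraints. Conjunctions of equalities form a basis, so the expansion is unique. Normal form constraints satisfy many linear relations, and they can be far more concise: a complete constraint graph needs a Bell number of terms in Whitney's expansion, yet it is already in normal form.

Several other results are close in spirit. McDiarmid (1979) bounds the size of the trees that arise when random graphs are colored by splitting. Abo Khamis et al. (2019) decompose inequalities into disjunctions whose size depends on the population. Chattopadhyay et al. (2025) use random restrictions to bound the number of terms in real combinations of Boolean conjunctions. None of these gives a lower bound for normal form with cancellation.

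We show that the star of Kisyński and Poole needs only exponentially many pieces, and we determine their number to within a linear factor. For general constraints, however, no use of cancellation avoids a superexponential cost. For random graphs of growing but subpolynomial degree, we find the exact leading exponent, and it is the one achieved by inclusion–exclusion.

Section 2 defines the problem and Section 3 gives upper bounds. Section 4 describes our method for proving lower bounds, which Section 5 applies.

## 2 PRELIMINARIES

### 2.1 PARFACTORS AND NORMAL FORM

A *parfactor* $pf=\langle\mathcal C,\mathcal V,\mathcal F\rangle$ consists of inequality constraints $\mathcal C$, parameterized random variables $\mathcal V$, and a factor $\mathcal F$ on their ranges. It represents one ground factor for each assignment of individuals to its parameters that satisfies $\mathcal C$. We assume that its $k$ parameters share one population and that $\mathcal F$ is positive.

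The *constraint graph* $G$ has the parameters as vertices and an edge for each constraint between two parameters. A parfactor is in *normal form* if, whenever $(X\ne Y)\in\mathcal C$ for parameters $X$ and $Y$, the terms other than $Y$ that are excluded for $X$ are exactly the terms other than $X$ that are excluded for $Y$. In that case every component of $G$ is a clique (Kisyński and Poole, 2009, Proposition 1). For constraints without constants, the converse is immediate.

For partitions of the parameters, $\pi\le\rho$ means that every block of $\pi$ lies in a block of $\rho$. The Bell number $\varpi_k=2^{\Theta(k\log k)}$ counts the partitions of a $k$-element set.

### 2.2 SIGNED CONVERSIONS

A *piece* of $pf$ is a normal form parfactor $\langle\mathcal C',\mathcal V[\theta],\mathcal F^{c}\rangle$, where $\theta$ is a substitution and $c$ is a real number. It *covers* the $k$-tuples of individuals obtained by applying to the parameters of $pf$ first $\theta$ and then a ground substitution that satisfies $\mathcal C'$.

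Let $f$ be the indicator of the solutions of $\mathcal C$. Consider a finite list of pieces, where piece $i$ has exponent $c_i$ and covers a set with indicator $g_i$. The list is a *signed conversion* of $pf$ if

$$f=\sum_i c_i\,g_i. \tag{1}$$

The pieces then have the same product as $pf$. A lifted conversion should not depend on the population size, so we require (1) over an infinite set of individuals. It then holds in every finite population that contains the constants mentioned.

Let $\nu(pf)$ be the smallest number of pieces in a signed conversion. We write $\nu(G)$ when $\mathcal C$ consists of the edges of $G$ alone. Conversion by splitting is a special case in which all $c_i=1$.

**Example 1.** Let $\mathcal V=\{h(X_1,\dots,X_k)\}$, where $h$ is Boolean and $\mathcal F$ is not constant. Take any set of positive normal form parfactors, each on a single instance of $h$, that defines the same distribution as $pf$. Comparing the log-odds of each ground variable gives (1), where $c_i$ is the log-odds of the $i$-th factor divided by that of $\mathcal F$. So here it would not help to allow factors other than powers of $\mathcal F$.

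Constants do not help either. Restrict (1) to the individuals that are mentioned nowhere. A piece that substitutes a constant vanishes, and every constraint $X\ne a$ becomes true. Hence $\nu(pf)\ge\nu(G)$, and in lower bounds we may assume that no constants occur.

A piece without constants is described by two partitions $\pi\le\rho$. The blocks of $\pi$ are the sets of parameters identified by $\theta$, and the blocks of $\rho$ correspond to the cliques of $\mathcal C'$. Its indicator $g_{\pi,\rho}$ requires that two parameters in the same $\rho$-block are equal exactly when they are in the same $\pi$-block. We call a parameter *unmerged* if it forms a block of $\pi$ by itself, and *merged* otherwise.

### 2.3 THE EQUALITY BASIS

Let $e_\tau$ be the indicator of the tuples that are constant on each block of $\tau$. By triangularity, the $e_\tau$ form a basis of the functions that depend only on which coordinates are equal. We write $\hat f(\tau)$ for the coefficient of $e_\tau$ in $f$.

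For a graph $H$, let $\mu(H)=\sum_S(-1)^{|S|}$, where $S$ ranges over the edge sets of its connected spanning subgraphs. We use two standard facts (Rota, 1964): $\mu(H)\ne0$ exactly when $H$ is connected, and the complete graph on $b$ vertices has value $\mu_b=(-1)^{b-1}(b-1)!$.

Expanding $f_G(x)=\prod_{uv\in E(G)}(1-[x_u=x_v])$ gives Whitney's formula

$$\hat f_G(\tau)=\prod_{B\in\tau}\mu(G[B]). \tag{2}$$

Applying it to each clique of a piece gives

$$\hat g_{\pi,\rho}(\tau)=\begin{cases}\prod_{B\in\tau}\mu_{b(B)}&\text{if }\pi\le\tau\le\rho,\\ 0&\text{otherwise,}\end{cases} \tag{3}$$

where $b(B)$ is the number of $\pi$-blocks in $B$.

## 3 SPLITTING VS. INCLUSION–EXCLUSION

Without cancellation, a Bell number of pieces is needed for every connected graph of small induced width.

**Proposition 1.** *If $G$ is connected and has induced width $w$, then every conversion with nonnegative exponents has at least $\varpi_{k-w}$ pieces.*

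*Proof.* A piece with a positive exponent covers only solutions. If an edge joined two of its $\rho$-blocks, it would cover a tuple violating that edge. So $\rho$ has a single block, and the piece covers only the equality pattern $\pi$. We therefore need a piece for each partition of $G$ into independent sets.

Order the vertices so that each has at most $w$ earlier neighbors, and put the first $w$ in separate blocks. When there are $w+j$ blocks, the next vertex can start a new block or join one of at least $j$ old ones. The same rule with exactly $j$ old choices generates the partitions of a set of size $k-w$. □

Let $\delta(G)$ be the number of vertices that remain after removing a largest clique from each component of $G$. The following bounds are simple consequences of (2).

**Proposition 2.** *Let $pf$ have a constraint graph $G$ of average degree $d$. Then:*

*(i) $\nu(pf)\le\prod_v(1+\deg v)\le(1+d)^k$;*

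*(ii) $\nu(G)\le k^{\delta(G)}$.*

*Proof.* *(i)* Multiply the expansion of $f_G$ by the indicators of the constraints $X\ne a$ in $\mathcal C$. No resulting term has an inequality between parameters, so each is in normal form. By (2), there is one term for each partition into connected blocks. Such a partition is determined by a rooted spanning tree in each block, that is, by letting each vertex name one neighbor or none. The second inequality is the arithmetic–geometric mean inequality.

*(ii)* Let $K$ consist of the edges of the chosen cliques and $G'$ of the other edges. In $f_G=f_Kf_{G'}$, expand only the second factor. In a term $f_Ke_\tau$, every block of $\tau$ lies in one component of $G$. The term is zero if some block contains two clique vertices, and otherwise it is the indicator of a piece. Order the vertices with the clique vertices first. Each remaining $\tau$ is determined by naming, for each of the other $\delta(G)$ vertices, the first vertex of its block. □

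**Example 2.** Kisyński and Poole (2009, Example 10) consider the constraints $\{X_0\ne a,\,X_0\ne X_1,\dots,X_0\ne X_r\}$. Splitting creates $\sum_i\binom ri\varpi_i=\varpi_{r+1}$ parfactors. Inclusion–exclusion creates $2^r$: for each set $S$ of leaves, substitute $X_0$ for the members of $S$, keep only the constraint $X_0\ne a$, and use the exponent $(-1)^{|S|}$.

## 4 TESTS AND LOWER BOUNDS

A *test* $T$ is a linear functional on the span of the $e_\tau$. A piece with indicator $g$ *survives* $T$ if $T(g)\ne0$. Tests play the role that random restrictions play in sparsity bounds for Boolean functions.

**Lemma 1.** *Let $T$ be a random test. Suppose that $T(f_G)\ne0$ with probability at least $\eta$, and that each piece survives with probability at most $\beta$. Then $\nu(G)\ge\eta/\beta$.*

*Proof.* Whenever $T(f_G)\ne0$, some piece in (1) survives. Apply the union bound. □

When a random construction of a test fails, we take $T=0$.

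**Example 3.** We continue Example 2. Choose a uniformly random set $S$ of leaves and put $B=S\cup\{X_0\}$. Let $T(f)$ be the sum of $\hat f(\tau)$ over all $\tau$ that have $B$ as a block. By (2), $T(f_G)=\pm1$.

Suppose that $(\pi,\rho)$ survives, and let $R$ be the $\rho$-block of $X_0$. By (3), $B$ is a union of $\pi$-blocks inside $R$, and the sum factorizes over the $\rho$-blocks. If $R\setminus B$ consists of $j$ blocks of $\pi$, it contributes the sum of all coefficients of $f_{K_j}$, where $K_j$ is the complete graph. That sum is the value of $f_{K_j}$ at a constant tuple, which is zero for $j\ge2$.

Thus $R\setminus B$ is empty or a single $\pi$-block of leaves, and the piece survives for at most $r+1$ sets $S$. We obtain

$$\frac{2^r}{r+1}\le\nu(pf)\le2^r .$$

For superexponential bounds we must deal with pieces that contain large cliques, since these have nonzero coefficients at very many partitions. We exploit their symmetry, using the sign cancellation familiar from the theory of Specht modules (James, 1978).

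Let $\tau$ be a partition, and choose some disjoint sets of parameters, called *groups*. Let $\Gamma$ consist of the permutations that map each group to itself and fix all other parameters. The corresponding *alternating test* is

$$T(f)=\sum_{\gamma\in\Gamma}\operatorname{sgn}(\gamma)\,\hat f(\gamma\tau).$$

**Lemma 2.** *If $(\pi,\rho)$ survives an alternating test, then:*

*(i) $\pi\le\gamma\tau\le\rho$ for some $\gamma\in\Gamma$;*

*(ii) no $\rho$-block contains two unmerged parameters of the same group.*

*Proof.* Statement (i) follows from (3). If (ii) fails, the transposition $\sigma$ of the two parameters belongs to $\Gamma$ and fixes both $\pi$ and $\rho$. The terms for $\gamma$ and $\sigma\gamma$ then cancel. □

## 5 THEORETICAL RESULTS

We treat arbitrary constraint graphs first, then sparse ones, and then dense ones. The random graph $G(k,d/k)$ contains each possible edge independently with probability $d/k$. "With high probability" means with probability tending to 1 as $k\to\infty$.

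### 5.1 ARBITRARY CONSTRAINT GRAPHS

**Theorem 1.** *Every constraint graph satisfies $(3/2)^{\delta(G)/9}\le\nu(G)\le k^{\delta(G)}$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, we first find connected vertex sets, called *cores*, and at least $\delta(G)/9$ pairs of nonadjacent vertices. All these sets will be disjoint, and each pair will be assigned to a core in which both of its members have a neighbor. It is enough to do this in one component $H$ that is not complete.

Take a maximal family of disjoint induced three-vertex paths in $H$, and let $p\ge1$ be its size. Using their middle vertices as cores gives $p$ pairs.

For a second construction, let $Z$ start as the set of all vertices of these paths. The graph $H-Z$ has no induced three-vertex path, so it is a disjoint union of cliques. While $H[Z]$ is disconnected, add to $Z$ the interior of a shortest path joining two of its components. This interior is an induced path outside $Z$, so it has at most two vertices. We end with a connected set $Z$ of size at most $5p$.

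Let $n_1\ge n_2\ge\cdots$ be the sizes of the cliques that now form $H-Z$. Then $\sum_{i\ge2}n_i\ge\delta(H)-5p$. Each clique has a vertex adjacent to $Z$. Move one such vertex into $Z$ from each clique of size at least two. Now $Z$ is connected, every other vertex has a neighbor in it, and the cliques have sizes $n_i'=\max(n_i-1,1)\ge n_i/2$.

A maximal family of disjoint nonadjacent pairs outside $Z$ leaves at most $n_1'$ of the vertices outside $Z$ uncovered. It therefore has at least $(\delta(H)-5p)/4$ pairs, all assigned to the core $Z$. The better of the two constructions gives at least $\delta(H)/9$ pairs.

We now build a test. Each core starts a block, and each vertex outside the cores and pairs is a singleton. For each pair, choose independently and uniformly one of three options:

1. both members join the block of their core;
2. both members are singletons;
3. the members are either two singletons or one block of size two.

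Let $T(f)$ be the sum of $\hat f(\tau)$ over all partitions consistent with the choices. Exactly one of these partitions has only connected blocks, so $T(f_G)\ne0$.

Fix a piece and a pair. If the pair and its core do not lie in one $\rho$-block, option 1 makes the test vanish on the piece. If a member of the pair is merged, option 2 does so. In the remaining case option 3 does so, because $\mu_1^2+\mu_2=0$. This holds whatever is chosen for the other pairs. So the piece survives with probability at most $(2/3)^{\delta(G)/9}$, and Lemma 1 applies. □

Together with Proposition 2, this gives $\nu(G)=2^{\Theta(k)}$ for connected graphs of bounded average degree. The theorem also shows how fragile normal form is. Two disjoint cliques of size $k/2$ need one piece, but a single constraint between them raises the number to $2^{\Omega(k)}$.

### 5.2 SPARSE CONSTRAINT GRAPHS

Our main result shows that the exponent in Proposition 2(i) is asymptotically exact for typical sparse graphs.

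**Theorem 2.** *Let $d\to\infty$ with $d=k^{o(1)}$, and let $G=G(k,d/k)$. With high probability,*

$$\nu(G)=d^{(1+o(1))k}.$$

The test will attach most vertices to random neighbors, and we will show that a surviving piece determines almost all of these choices. Groups of any one size fail to control the $\rho$-blocks in a certain range of sizes. We therefore use many group sizes, chosen so that these ranges are disjoint.

*Proof.* The average degree is $(1+o(1))d$ with high probability, so the upper bound follows from Proposition 2.

Fix an integer $J\ge5$. Put $q_1=1$ and $q_{j+1}=\lceil(q_jd)^5\rceil$ for $j\le J$. All these numbers are $k^{o(1)}$.

Before sampling $G$, choose a set $A$ of $\lfloor k/J^2\rfloor$ vertices, called *anchors*. From the other vertices form $J$ disjoint *levels*, where level $j$ consists of $\lfloor(k-|A|)/(Jq_j)\rfloor$ disjoint groups of size $q_j$. Each level has at most $k/J$ vertices, and $o(k)$ vertices are left over. Let $N(u)$ be the set of anchors adjacent to $u$, and let $N(Q)=\bigcup_{u\in Q}N(u)$. Put $D=d/(2J^2)$.

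*Step 1: local structure.* With high probability, we can discard $o(k)$ vertices from the groups so that the following hold for what remains:

- (a) $|N(u)|\ge D$ for every member $u$ of a group;
- (b) the sets $N(u)$ are pairwise disjoint within each group;
- (c) distinct groups $Q,Q'$ satisfy $|N(Q)\cap N(Q')|\le1$, and if this intersection is nonempty, no edge joins $Q$ to $Q'$.

Indeed, $|N(u)|$ is binomial with mean $(2+o(1))D\to\infty$. Each vertex violates (a) with probability $o(1)$, so by Markov's inequality only $o(k)$ do, with high probability.

Write $q=q_J$. The expected number of groups violating (b) is at most $kq\cdot k\cdot(d/k)^2=qd^2$. The expected number of pairs of groups violating (c) is at most

$$k^4(qd/k)^4+k^3(qd/k)^2(q^2d/k)=q^4d^4+q^4d^3.$$

These quantities are $k^{o(1)}$, so with high probability all the groups involved contain $o(k)$ vertices, and we discard them. Let $U$ be the union of the remaining groups. Then $|U|\ge k-k/J^2-o(k)$.

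*Step 2: sets of anchors.* With high probability:

- (d) if $S\subseteq A$ and $|S|$ lies outside the open interval $I_j=(k/q_{j+1},\,k/q_j)$, then at most $2|S|$ groups $Q$ of level $j$ satisfy $|N(Q)\cap S|\ge2$.

It suffices to prove this before discarding. For $|S|\ge k/q_j$ it holds because level $j$ has at most $k/q_j$ groups. For $1\le s=|S|\le k/q_{j+1}$, each group independently satisfies $|N(Q)\cap S|\ge2$ with probability at most $(sq_jd/k)^2$. The probability that some set of size $s$ fails is therefore at most

$$\binom ks\binom k{2s}\Big(\frac{sq_jd}{k}\Big)^{4s}\le\Big(\frac{e^3s(q_jd)^4}{4k}\Big)^s\le\Big(\frac6d\Big)^s .$$

The sum over $s$ and $j$ tends to zero.

*Step 3: a random attachment.* For each vertex $u$ in a level, choose $\phi(u)\in N(u)$ independently and uniformly. If $N(u)$ is empty, choose uniformly from $A$. Call $\phi$ *balanced* if, for every map $\lambda:A\to\{1,\dots,J\}$, at most $2k/J$ vertices $u$ belong to level $\lambda(\phi(u))$.

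Over the joint choice of $G$ and $\phi$, the values $\phi(u)$ are independent and uniform on $A$. For fixed $\lambda$, the count in question is thus a sum of independent indicators with mean at most $k/J$. By Chernoff's bound, $\phi$ is unbalanced with probability at most $J^{k/J^2}e^{-k/(3J)}$. This tends to zero because $3\ln J<J$.

Hence, with high probability, $G$ satisfies (a)–(d) and $\phi$ is balanced with conditional probability at least $1/2$. Fix such a graph $G$. From now on only $\phi$ is random.

*Step 4: the test.* For balanced $\phi$, let $\tau_\phi$ have the blocks $\{a\}\cup\{u\in U:\phi(u)=a\}$ for $a\in A$, with all other vertices as singletons. Let $T_\phi$ be the alternating test for $\tau_\phi$ and the remaining groups. For unbalanced $\phi$, let $T_\phi=0$.

In $\gamma\tau_\phi$, a member $u$ of a group $Q$ lies in the block of the anchor $\phi(\gamma^{-1}u)\in N(Q)$. By (b), distinct members of $Q$ lie in distinct blocks. By (c), no block contains an edge between two vertices of $U$. So all blocks are connected exactly when every $u\in U$ is adjacent to its anchor. By (b), this happens only when $\gamma$ is the identity. Thus $T_\phi(f_G)\ne0$ for every balanced $\phi$.

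*Step 5: few vertices are ambiguous.* Fix a piece $(\pi,\rho)$ that survives at least one $T_\phi$. Call a member $u$ of a group $Q$ *ambiguous* if it is unmerged and its $\rho$-block contains at least two anchors of $N(Q)$. This notion does not depend on $\phi$. We claim that at most $4k/J$ vertices are ambiguous.

The intervals $I_j$ are disjoint. For each $\rho$-block $R$, let $j(R)$ be the index with $|R\cap A|\in I_{j(R)}$, or 1 if there is none.

By Lemma 2(ii), the ambiguous vertices in $R$ belong to distinct groups. By (d), each level other than $j(R)$ contributes at most $2|R\cap A|$ of them. Over all $R$, these contributions total at most $2J|A|\le2k/J$.

To count the vertices of level $j(R)$ in $R$, use Lemma 2(i) to choose a balanced $\phi$ and a permutation $\gamma$ with $\gamma\tau_\phi\le\rho$. Define $\lambda(a)=j(R)$ for $a\in R\cap A$. If $u\in R\cap U$ has level $j(R)$, then $w=\gamma^{-1}u$ has the same level, and $\phi(w)\in R$. So $w$ has level $\lambda(\phi(w))$. Balance allows at most $2k/J$ such vertices in total, which proves the claim.

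*Step 6: the piece determines most of $\phi$.* Let $u\in Q$ be unambiguous, and suppose that $\pi\le\gamma\tau_\phi\le\rho$. The anchor in the block of $u$ can be read from the piece, without knowing $\phi$ or $\gamma$:

- If the $\pi$-block of $u$ contains an anchor, it is that anchor.
- If $u$ is merged but its $\pi$-block contains no anchor, this block contains a member of another group $Q'$. By (c), the anchor is the unique element of $N(Q)\cap N(Q')$.
- If $u$ is unmerged, the anchor is the unique element of $N(Q)$ in its $\rho$-block.

Call this anchor $a(u)$. By (b), exactly one member $w(u)$ of $Q$ is adjacent to it. Then $w(u)=\gamma^{-1}u$ and $\phi(w(u))=a(u)$. In particular, the vertices $w(u)$ are distinct.

Survival therefore prescribes the values of $\phi$ on a fixed set of at least $|U|-4k/J$ vertices of $U$. For large $k$, this number is at least $(1-5/J)k$. By (a) and Lemma 1,

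$$\nu(G)\ge\tfrac12D^{(1-5/J)k}.$$

Since $D=d^{1-o(1)}$ and $J$ is arbitrary, the theorem follows. □

### 5.3 DENSE CONSTRAINT GRAPHS

In a dense graph, neighborhoods overlap and many terms of an alternating test are nonzero. We use blocks of size three, for which the test becomes a product of determinants.

Let $A,Y,Z$ be disjoint vertex sets with $|Y|=m$. Divide $Y$ into classes $Y_1,\dots,Y_\ell$, each of size at most $\lceil m/\ell\rceil$. Consider a random procedure that either fails or returns an injection $\psi:Y\to A$ with each $\psi(y)$ adjacent to $y$. Call it *$D$-spread* if, for all $s$, it returns prescribed values at $s$ prescribed vertices with probability at most $D^{-s}$.

Independently of $\psi$, give each vertex of $Z$ an independent uniform label in $\{1,\dots,\ell\}$, and let $Z_i$ be the set with label $i$. Let $M_i$ be the real matrix with rows $Z_i$ and columns $Y_i$ whose $(z,y)$ entry is the number of neighbors of $z$ in $\{y,\psi(y)\}$.

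**Lemma 3.** *Suppose that the procedure is $D$-spread with $D\ge\ell^2$. Suppose also that, with probability at least $\eta$, it succeeds and every $M_i$ has linearly independent columns. Then $\nu(G)\ge\eta\,4^{-k}\ell^m$.*

*Proof.* On this event, choose rows $Z_i'\subseteq Z_i$ that form a nonsingular square submatrix $M_i'$. Match each $Y_i$ with $Z_i'$ arbitrarily. Let $\tau$ consist of the resulting triples $\{y,\psi(y),z\}$ and singletons, and let $T$ be the alternating test with groups $Z_i'$. Outside this event, let $T=0$.

On three vertices, $\mu$ is 0 for a disconnected graph, 1 for a path and 2 for a triangle. These values are the entries of $M_i$, so

$$T(f_G)=\pm\prod_i\det M_i'\ne0.$$

Fix a piece $(\pi,\rho)$ and one of the at most $2^k$ possible values of $W=\psi(Y)\cup\bigcup_iZ_i'$. We bound the probability that this $W$ occurs and the piece survives, assuming that this event is possible. Let $n$ be the number of merged vertices in $W\cap Z$.

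By Lemma 2(i), each $\rho$-block $R$ contains the same number $b_R$ of vertices from each of $Y$, $W\cap A$ and $W\cap Z$. By Lemma 2(ii), at most $s_R=\min(b_R,\ell)$ of its vertices in $W\cap Z$ are unmerged. Hence $s=\sum_Rs_R\ge m-n$.

Mark $s_R$ fixed vertices of $Y\cap R$. In the event considered, $\psi$ maps them injectively into $R\cap W\cap A$. There are $\binom{b_R}{s_R}s_R!\le2^{b_R}\ell^{s_R}$ such maps. This condition therefore holds for all $R$ with probability at most

$$2^m(\ell/D)^s\le2^m\ell^{-(m-n)}.$$

Moreover, by Lemma 2(i), each merged $z\in W\cap Z$ shares its $\pi$-block with some $y$ or $\psi(y)$, and its label must be the class of that $y$. Given $\psi$, these $n$ labels are all correct with probability at most $\ell^{-n}$.

Multiplying the two bounds and summing over $W$, we find that the piece survives with probability at most $2^{k+m}\ell^{-m}\le4^k\ell^{-m}$. Lemma 1 completes the proof. □

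**Theorem 3.**

*(i) Let $d\to\infty$ with $d\le k/2$, and let $G=G(k,d/k)$. With high probability, $\nu(G)\ge d^{(1/6-o(1))k}$. In particular, almost all graphs have $\nu(G)=2^{\Theta(k\log k)}$.*

*(ii) Let $m=2^r-1$ with $r\ge2$, and let $A,Y,Z$ be three copies of the nonzero vectors in $\{0,1\}^r$. Join every vertex of $Y$ to every vertex of $A$, and join $y\in Y$ to $z\in Z$ when their inner product is odd. This bipartite graph on $k=3m$ vertices has $\nu(G)\ge k^{k/12}\,2^{-O(k)}$.*

*Proof.* *(i)* By Theorem 2, we may assume that $d\ge(\ln k)^3$. Fix $\varepsilon\in(0,1)$, and put

$$m=\Big\lfloor\frac{k}{3+3\varepsilon}\Big\rfloor,\qquad |A|=|Z|=\lceil(1+\varepsilon)m\rceil,\qquad D=\frac{\varepsilon md}{2k},\qquad \ell=\lfloor\sqrt D\rfloor .$$

Process the vertices of $Y$ in order. If $y$ has fewer than $D$ unused neighbors in $A$, fail. Otherwise choose $\psi(y)$ uniformly among them. For every graph, this procedure is $D$-spread.

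Consider the joint randomness of the graph, the procedure and the labels. When $y$ is processed, at least $\varepsilon m$ vertices of $A$ are unused, and their edges to $y$ have not been examined. By Chernoff's bound, the procedure fails with probability at most $me^{-D/4}=o(1)$. Since $m/\ell=\Omega(\sqrt k)$, Chernoff's bound also gives $|Z_i|\ge|Y_i|+\varepsilon m/(2\ell)$ for all $i$ with high probability.

Given $\psi$ and the labels, the entries of the $M_i$ are independent binomial variables with parameters $2$ and $d/k$. As $d/k\le1/2$, no value has probability above $1-d/k$. In a subspace of codimension $c$, some $c$ coordinates are determined by the others. So a column lies in a given such subspace with probability at most $(1-d/k)^c$, an argument due to Odlyzko (1988). The probability that some column lies in the span of the earlier columns of its matrix is thus at most

$$m(1-d/k)^{\varepsilon m/(2\ell)}\le me^{-\sqrt D}=o(1).$$

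Hence, with high probability, $G$ satisfies the hypothesis of Lemma 3 with $\eta=1/2$. Since $D=\Theta(d)$, we get $\nu(G)\ge d^{(1/(6+6\varepsilon)-o(1))k}$, and $\varepsilon$ is arbitrary. The last claim follows by taking $d=k/2$ and using Proposition 2.

*(ii)* Let $\psi$ be a uniformly random bijection. It is $(m/e)$-spread, because $(m-s)!/m!\le(e/m)^s$. Put $\ell=\lfloor\sqrt{m/e}\rfloor$.

No edge joins $Z$ to $A$, so each $M_i$ is a submatrix of the adjacency matrix $M$ between $Z$ and $Y$. Each row of $M$ has $2^{r-1}$ ones, and any two rows share $2^{r-2}$ ones. Therefore $MM^{\mathsf T}=\frac{m+1}{4}(I+\mathbf 1\mathbf 1^{\mathsf T})$, and $|\det M|\ge(m/4)^{m/2}$.

The Laplace expansion writes $\det M$ as a signed sum of the products $\prod_i\det M_i$, over the labelings with $|Z_i|=|Y_i|$ for all $i$. By Hadamard's inequality, each product has absolute value at most $(2m/\ell)^{m/2}$. So at least $(\ell/8)^{m/2}$ of the $\ell^m$ labelings make every $M_i$ nonsingular. Lemma 3 gives

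$$\nu(G)\ge4^{-k}(\ell/8)^{m/2}=k^{k/12}\,2^{-O(k)}.\qquad\square$$

The number of solutions of these constraints is the chromatic polynomial of $G$, evaluated at the population size. This polynomial can be computed in time $2^kk^{O(1)}$ for every graph (Björklund et al., 2009). For almost all constraint graphs, a counting algorithm therefore finishes superpolynomially faster than any signed conversion can be written down.

## 6 CONCLUSIONS AND FUTURE WORK

For constraint graphs of bounded average degree, including the example of Kisyński and Poole (2009), the superexponential cost of normal form comes from splitting, and negative exponents remove it. For typical graphs of growing degree, the cost remains superexponential under every signed conversion. When the degree is also subpolynomial, the inequalities that normal form permits do not improve the leading exponent of inclusion–exclusion.

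Two questions remain open. First, for almost all graphs we have placed $\log\nu(G)/(k\log k)$ asymptotically between $1/6$ and $1$, but we have not determined its value. Second, our bounds count instances of the given parfactor. They do not cover rewritings that introduce auxiliary random variables or exploit symmetries of a particular factor, and it would be useful to know how much these can save during inference.
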